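# On the Bit-width Hierarchy of Quantized ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization stores a neural network with only $\lambda$ distinct weight values. In the known complexity bounds, which concern the hardest function of a smoothness class, $\lambda$ enters only through logarithmic factors. In this paper, we show that for an individual target function it can determine the exponent. We consider fully connected ReLU networks whose codebook consists of $\pm\frac12$ and $\lambda-2$ further signed powers of two. First, we construct such networks that perform an exhaustive count over $2^n$ cases with about $2^{n(\lambda-1)/(2\lambda-3)}$ weights. Then we prove that, for $\lambda\ge3$, any such network with $W$ weights can be simulated by a Boolean circuit of size about $W^{2-1/(\lambda-1)}$. Both results are unconditional, and the two exponents are reciprocal. Consequently, under the non-uniform Strong Exponential Time Hypothesis, there is one explicit Lipschitz function on $[0,1]$ for which every additional weight value makes the smallest approximating network polynomially smaller. The exponents are exactly $\frac23,\frac35,\frac47,\dots$ for $\lambda=3,4,5,\dots$, and they converge to the exponent $\frac12$ of unquantized networks.

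## 1 Introduction

Weight quantization is a standard way of fitting a large neural network into a small memory. In linear quantization the allowed values are evenly spaced. In nonlinear quantization they are listed in a codebook, often as powers of two (Miyashita et al., 2016). In either case the designer has to decide how many values to use.

Ding et al. (2019) studied this decision through approximation theory. With the codebook

$$\Lambda_T=\{-\tfrac12,\ \tfrac12,\ 2^{-T},\ 2^{-T^2},\ \dots,\ 2^{-T^{\lambda-2}}\},\tag{1}$$

they approximate every Lipschitz function of $d$ variables within $\epsilon$ using $\mathcal O(\lambda\log^{1+1/(\lambda-1)}(1/\epsilon)\,\epsilon^{-d})$ weights. From this bound they estimate an optimal bit-width between one and four. A counting argument shows that no fixed codebook improves the exponent $d$, so the bit-width appears to be a minor parameter.

However, the hardest Lipschitz functions are incompressible, and a network can do little more than store them. Worst-case bounds therefore leave two questions open for structured targets:

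- For a given function, how much can be saved by allowing $\lambda$ values instead of two?
- Is nonlinear quantization more powerful than linear quantization, and does some constant bit-width always come close to the optimum?

Our approach rests on the observation that a weight $2^{-k}$ shifts the binary expansion of an activation by $k$ places in one step. With $\nu=\lambda-1$ shift lengths, one activation can hold a polynomial in $\nu$ variables, and the network can process many cases of a computation at once. The harder task is to show that nothing better is possible. The sign of a pre-activation may depend on digits that lie behind a long cancellation, and each sign changes all later computation. We prove that, during $s$ consecutive layers, the decisive digits stay in a few $\nu$-dimensional arithmetic progressions of side about $s$. All other digits can be replaced by short fingerprints.

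The main contributions are as follows.

- We construct constant-width networks over the codebook (1) that are polynomially smaller than exhaustive enumeration. For example, three weight values approximate averages of small formulas with about $\epsilon^{-4/3}$ weights, whereas Monte Carlo sampling uses $\epsilon^{-2}$ (Theorem 1).
- We prove that, for every Lipschitz target, $W$ weights with $\lambda\ge3$ values can be replaced by about $W^{2-1/(\lambda-1)}$ binary weights. This holds for every width, depth and choice of the powers of two (Theorem 2).
- Under a standard complexity hypothesis, we obtain a strict hierarchy on a single function (Theorem 3). Along a sequence of accuracies $\epsilon_n$, this function requires size $2^{(\rho+o(1))n}$, with $\rho$ as below. For linear quantization the entry refers to memory.

| weights | binary, or linear at any bit-width | $\lambda=3$ | $\lambda=4$ | general $\lambda\ge3$ | unquantized |
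|---|---|---|---|---|---|
| $\rho$ | at least $3/4$; exactly $1$ for narrow networks | $2/3$ | $3/5$ | $\frac{\lambda-1}{2\lambda-3}$ | $1/2$ |

Section 2 reviews related works and Section 3 fixes the models. Section 4 constructs the networks and Section 5 limits their power. Section 6 derives the hierarchy and its consequence for the optimal bit-width. Section 7 discusses the scope of the results.

## 2 Related Works

**Quantized Neural Networks:** After Ding et al. (2019), Güntürk and Li (2021) approximated smooth functions by one-bit networks. Gonon et al. (2022) gave conditions under which uniform quantization preserves approximation speeds. Ou et al. (2024) determined the minimax error for univariate Lipschitz functions at each precision, and showed that fixed-point precision can be exchanged for depth. Mao and Xu (2026) compare approximation methods by their bit complexity. Very deep unquantized networks are known to need quadratically fewer weights in the worst case (Yarotsky, 2018), because each real weight stores many bits. That mechanism is absent here: our networks, codebook included, are described by $\mathcal O(W)$ bits. We know of no earlier polynomial separation between two constant bit-widths.

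**Networks and Boolean Computation:** Siegelmann and Sontag (1995) simulate Turing machines by piecewise linear networks, and we use their encoding of stacks. Vardi et al. (2021) relate network lower bounds to circuit lower bounds, and Kratsios et al. (2026) compile circuits into networks. The usual digital simulation of a network of width $w$ and depth $L$ keeps about $L$ digits per activation and costs about $w^2L^2$; see Vardi et al. (2022). Proposition 5 improves on this cost.

**Techniques:** The interpolation step in Proposition 3 comes from the Merlin–Arthur protocol of Williams (2016). Packing a polynomial into one number is Kronecker substitution, and the power of unit-cost operations on long numbers is classical (Hartmanis and Simon, 1974). Proposition 4 is a variant of Siegel's pigeonhole lemma. Proposition 5 combines it with fingerprints of prefixes (Karp and Rabin, 1987; Nisan, 1993) and a recursion in the spirit of the half-GCD algorithm (Schönhage, 1971). Bell and Schleimer (2025) use half-GCD ideas to accelerate particular piecewise linear computations in topology.

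## 3 Models and Assumptions

As in Ding et al. (2019), networks are layered, hidden units apply $\sigma(z)=\max(0,z)$, and activations are exact real numbers. The *size* of a network of width $w$ and depth $L$ is $W=w^2L$. This is the number of weights of a fully connected structure, so absent connections are allowed but counted. The class $\mathcal F_{d,1}$ consists of the functions $f:[0,1]^d\to[-1,1]$ with $|f(x)-f(y)|\le\|x-y\|_1$. Errors are measured in the uniform norm.

A *$\lambda$-codebook* consists of $\pm\frac12$ and at most $\lambda-2$ further numbers $\pm2^{-k}$ with $k\in\mathbb N$. The exponents may depend on $f$ and $\epsilon$. Among the networks that approximate $f$ within $\epsilon$, we define:

- $W_\lambda(f,\epsilon)$, the least size when the nonzero weights and biases lie in a $\lambda$-codebook;
- $W_\infty(f,\epsilon)$, the least size when they are arbitrary reals in $[-1,1]$;
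- $M_{\rm lin}(f,\epsilon)$, the least memory $bw^2L$, over all $b\ge1$, when they lie in $2^{-b}\mathbb Z\cap[-1,1]$.

We write

$$\rho_\lambda=\frac{\lambda-1}{2\lambda-3},\qquad\text{so that}\qquad \frac1{\rho_\lambda}=2-\frac1{\lambda-1}.$$

The *$t$-grid* is $2^{-t}\mathbb Z^d\cap[0,1]^d$. Logarithms have base 2, and $d$ and $\lambda$ are constants. The notation $\widetilde{\mathcal O}$ hides factors polynomial in $t$, $\log(1/\epsilon)$ and $\log(wbL)$.

Running times refer to multitape Turing machines. A machine may receive *advice*, a string that does not depend on the input point. Sorting and integer multiplication take quasi-linear time. By Kronecker substitution, so does convolution of integer arrays in a fixed number of dimensions. A computation of time $\tau$ has Boolean circuits of size $\mathcal O(\tau\log\tau)$ (Pippenger and Fischer, 1979).

A *program* $\pi$ of length $S$ on $n$ variables is a list of triples $(i_s,B_{s,0},B_{s,1})$, $1\le s\le S$. Here $1\le i_s\le n$, and each $B_{s,c}$ is a $5\times5$ permutation matrix. It *accepts* $y\in\{0,1\}^n$ if the $(1,1)$ entry of $B_{S,y_{i_S}}\cdots B_{1,y_{i_1}}$ is 1. Let $\#\pi$ be the number of accepted inputs. Every Boolean formula can be converted in polynomial time into an equivalent program (Barrington, 1989).

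Put $S_n=2^{\lceil\log^2n\rceil}$. Encode programs of length $S_n$ on $n$ variables by listing their instructions, padded to $c_n=n^2S_n$ bits. A malformed string accepts nothing. Let $C(n)$ be the least size of a Boolean circuit that computes $\#\pi$ from this code.

**Hypothesis H.** $\limsup_{n\to\infty}\frac1n\log C(n)=1$.

The non-uniform form of the Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) says that for every $\delta>0$ there is a $k$ such that $k$-SAT has no circuits of size $\mathcal O(2^{(1-\delta)n})$. It implies H, because a $k$-CNF becomes a program of length at most $S_n$ when $n$ is large. Hypotheses about branching programs such as H are discussed by Abboud et al. (2016). Only the lower bounds in Theorem 3 use H.

## 4 Computation with Few Weight Values

### 4.1 Simulation of register machines

Let $\operatorname{sat}(z)=\sigma(z)-\sigma(z-1)$, and let $\Lambda$ be a $\lambda$-codebook. A *$\Lambda$-machine* is a Turing machine with a fixed number of additional registers that hold reals in $[0,1]$. In one step it may assign to a register one of

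$$0,\qquad 1,\qquad \operatorname{sat}(u+v),\qquad \operatorname{sat}(u-v),\qquad \theta u\quad(0<\theta\in\Lambda),$$

where $u,v$ are register contents. It may also branch on a register. A run is *legal* if every register it branches on contains exactly 0 or 1 at that moment.

A machine can load a $g$-digit binary fraction in $\mathcal O(g)$ steps. If $|u-v|\ge2^{-g}$, it can legally compare $u$ and $v$ in $\mathcal O(g)$ steps, by doubling $\operatorname{sat}(u-v)$ with saturation $g$ times.

**Proposition 1.** *Fix a $\Lambda$-machine whose real inputs are placed in registers, and advice of length $\mathcal O(\tau)$. There is a network over $\Lambda$ such that (i) whenever the first $\tau$ steps are legal, it computes the register contents after these steps; (ii) its width is a constant; (iii) its depth is $\mathcal O(\tau)$. The constants do not depend on the exponents in $\Lambda$.*

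The proof is in Appendix A.1. To pass from grid points to all real inputs we use a median of shifted copies, a device familiar from Lu et al. (2021).

**Proposition 2.** *Let $f\in\mathcal F_{d,1}$. Suppose that a fixed $\Lambda$-machine with advice, given the digits of any point of the $t$-grid, writes the value of $f$ there within $\eta$, in a legal run of $\tau$ steps. Then a network over $\Lambda$ of constant width and depth $\mathcal O(\tau+t^2)$ approximates $f$ within $\eta+d2^{-t}$.*

*Proof.* Let $\gamma=2^{-t-\lceil\log(2d+1)\rceil}$. We run $2d+1$ machines in parallel, indexed by $c=0,\dots,2d$. Machine $c$ rounds each $x_i+c\gamma$ down to the $t$-grid. It does so by binary search, comparing $x_i$ with thresholds $j2^{-t}-c\gamma$, $1\le j\le2^t$. This takes $\mathcal O(t^2)$ steps and is legal unless some $x_i$ is closer than $\gamma/2$ to a threshold. The machine then computes the answer $a$ at the rounded point, clips it to $[-1,1]$, and loads $(a+1)/2$.

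Thresholds of different machines are distinct multiples of $\gamma$, so each coordinate spoils at most one machine. Hence at least $d+1$ of the networks from Proposition 1 yield an answer within $\eta+d2^{-t}$ of $f(x)$. The median of all $2d+1$ answers is then equally accurate. It is computed by a fixed network of minima and maxima, which is converted to weights $\pm\frac12$ as in Appendix A.1. ∎

### 4.2 Counting

**Proposition 3.** *For each $\lambda\ge2$ there is a machine with the following property. For all $S\ge n$, with suitable advice and a codebook $\Lambda_T$ of the form (1), it computes $\#\pi$ for every program $\pi$ of length $S$ on $n$ variables, in a legal run of $2^{\rho_\lambda n}S^{\mathcal O(1)}$ steps.*

Let $\nu=\lambda-1$ and $\kappa\approx n/(2\nu-1)$. The machine replaces $\nu$ groups of $\kappa$ variables by $\nu$ indeterminates, and enumerates only the other $(\nu-1)\kappa$ variables. Each case costs about $2^\kappa$ steps. The results are added in one register, whose roughly $2^{\nu\kappa}$ digits are read only once. The complete proof is in Appendix A.2.

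### 4.3 Approximation of averages

**Theorem 1.** *Let $f\in\mathcal F_{d,1}$. Suppose that for every $t$ there is a Boolean formula $G_t(x,y)$ of size $t^{\mathcal O(1)}$ with $|\Pr_y[G_t(x,y)=1]-f(x)|\le2^{-t}$ on the $t$-grid, where $y$ is a uniformly random bit string. Then for every $\lambda\ge2$,*

$$W_\lambda(f,\epsilon)=\widetilde{\mathcal O}\left(\epsilon^{-2\rho_\lambda}\right).$$

*Proof.* Take $t=\lceil\log((d+2)/\epsilon)\rceil$ and $n=2t+2$. Substitute for $y$ a random affine function over $\mathbb F_2$ of $z\in\{0,1\}^n$. The $2^n$ resulting samples are uniform and pairwise independent. By Chebyshev's inequality, their acceptance frequency deviates from its mean by more than $2^{-t}$ with probability at most $\frac1{16}$.

By the Chernoff and union bounds, there are $\mathcal O(t)$ affine functions whose median frequency is within $2^{1-t}$ of $f$ on the whole grid. Parities have formulas of polynomial size, so each substitution gives a program in $(x,z)$ of length $t^{\mathcal O(1)}$. These programs are supplied as advice. The machine fixes $x$, counts over $z$ by Proposition 3, and takes the median. Proposition 2 completes the proof. ∎

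## 5 Removal of Weight Values

We treat linear and nonlinear quantization together. Fix $\nu\ge1$, positive integers $k_1,\dots,k_{\nu-1}$, and $\theta_i=2^{-k_i}$. A network has *type $(b,\nu)$* if each weight and bias equals $c2^{-b}$ or $c2^{-b}\theta_i$ for an integer $|c|\le2^b$. A $\lambda$-codebook gives type $(1,\lambda-1)$. Linear quantization gives type $(b,1)$.

### 5.1 Magnitudes of linear forms

Put $\mathbf k=(1,k_1,\dots,k_{\nu-1})$ and

$$\Gamma(r)=\{\langle\alpha,\mathbf k\rangle:\ \alpha\in\mathbb Z^\nu,\ \|\alpha\|_\infty\le r\}.$$

A *row of size $r$* is a vector of $w$ integer polynomials in $\nu-1$ variables, of degree at most $r$, whose coefficients have absolute values summing to at most $2^r$. Once the signs of earlier units are fixed, a pre-activation is such a row, evaluated at $\theta$ and applied to an earlier layer. The next proposition limits the magnitudes that these values can have, however much cancellation occurs.

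**Proposition 4.** *Let $m=2\cdot4^\nu w+1$, and suppose $m(2r+1)^\nu\le2^r$. Let $x\in\mathbb R^w$, and let $a_1,\dots,a_m$ be rows of size $r$ with $v_i=a_i(\theta)\cdot x\ne0$. Then there are $i\ne l$ such that $\log|v_i|-\log|v_l|$ is within $\log m+2$ of $\Gamma(2r)$.*

*Proof.* Consider a sum of at most $2^h$ powers of two with exponents in a set $\Sigma$. Its binary expansion is supported on $\Sigma+\{0,\dots,h\}$. Indeed, if $e$ is outside this set, the terms with exponent above $e$ are multiples of $2^{e+1}$, and the other terms add up to less than $2^e$.

Let each of $c_1,\dots,c_m$ range over the subset sums of $\{2^e:e\in\Gamma(r)\}$. This gives $2^{m|\Gamma(r)|}$ distinct tuples. Each coordinate of $\sum_ic_ia_i(\theta)$ is a signed sum of at most $m|\Gamma(r)|2^r\le2^{2r}$ powers of two with exponents in $\Gamma(2r)$. It is therefore a difference of two numbers whose expansions are supported on $\Gamma(4r)$.

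The set $\Gamma(4r)$ is covered by $4^\nu$ translates of $\Gamma(r)$. So the vector $\sum_ic_ia_i(\theta)$ takes at most

$$4^{w|\Gamma(4r)|}<2^{m|\Gamma(r)|}$$

values, and two tuples collide. Subtracting them gives numbers $c_i$, not all zero, with digits in $\{0,\pm1\}$ supported on $\Gamma(r)$, such that $\sum_ic_iv_i=0$.

Every nonzero $c_i$ satisfies $2^{e_i-1}<|c_i|<2^{e_i+1}$ for some $e_i\in\Gamma(r)$. To see this, use $2^e-2^{e-1}=2^{e-1}$ repeatedly until the leading digit is not immediately followed by an opposite one. This keeps the support inside $\Gamma(r)$, and we take $e_i$ to be the leading position.

Finally, the two largest of the numbers $|c_iv_i|$, with indices $i$ and $l$, differ by a factor of at most $m$. Hence $\log|v_i|-\log|v_l|$ is within $\log m+2$ of $e_l-e_i\in\Gamma(2r)$. ∎

### 5.2 Evaluation of general networks

**Proposition 5.** *For each $\nu$ there is a Turing machine that, with advice depending on the network and on $t$, evaluates any network of type $(b,\nu)$, width $w$ and depth $L$ within $2^{-t}$ at every point of the $t$-grid. Its running time is at most both*

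*(i) $\widetilde{\mathcal O}\left(w^{2+1/\nu}(bL)^{2-1/\nu}\right)$, and*

*(ii) $\widetilde{\mathcal O}\left(w^2bL^2\right)$.*

Bound (ii) is ordinary fixed-point evaluation. The proof of (i) is in Appendix A.3.

**Theorem 2.** *For every $f\in\mathcal F_{d,1}$, $\lambda\ge3$ and $\epsilon\in(0,\frac12)$,*

$$W_2(f,2\epsilon)=\widetilde{\mathcal O}\left(W_\lambda(f,\epsilon)^{\,2-\frac1{\lambda-1}}\right),$$

*and the bound is attained by a network of constant width.*

*Proof.* Let $\nu=\lambda-1\ge2$. Then $2+\frac1\nu\le2(2-\frac1\nu)$, and so

$$w^{2+1/\nu}L^{2-1/\nu}\le(w^2L)^{2-1/\nu}.\tag{2}$$

Apply Proposition 5(i) to an optimal network, with $t=\lceil\log((d+1)/\epsilon)\rceil$. The resulting Turing machine computes $f$ on the grid within $\epsilon+2^{-t}$. Now apply Proposition 2 with $\Lambda=\{\pm\frac12\}$. ∎

## 6 The Hierarchy and the Optimal Bit-width

We now define the target function. For each $n\ge1$, divide $[2^{-n},2^{1-n}]$ into $2^{c_n}$ equal cells $I_{n,\pi}$, labelled in order by the strings $\pi$ of $c_n$ bits. Set $f^*(0)=0$ and

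$$f^*(x)=\frac{\#\pi}{2^n}\operatorname{dist}(x,\partial I_{n,\pi})\qquad(x\in I_{n,\pi}).$$

Thus $f^*$ consists of tents whose slopes are acceptance probabilities, and $f^*\in\mathcal F_{1,1}$. Let $\epsilon_n=2^{-2n-c_n-4}$. Every fixed power of $\log(1/\epsilon_n)$ is $2^{o(n)}$.

**Theorem 3.** *Assume H, and let $n\to\infty$ along a sequence with $C(n)=2^{(1-o(1))n}$. Then*

*(i) $W_\lambda(f^*,\epsilon_n)=2^{(\rho_\lambda+o(1))n}$ for every $\lambda\ge3$;*

*(ii) $W_2(f^*,\epsilon_n)$ and $M_{\rm lin}(f^*,\epsilon_n)$ are at least $2^{(3/4-o(1))n}$, and both are $2^{(1+o(1))n}$ for networks of width $2^{o(n)}$;*

*(iii) $W_\infty(f^*,\epsilon_n)=2^{(1/2+o(1))n}$.*

*The upper bounds hold without H.*

*Proof.* We begin with the upper bounds. Take $2^{-t}=\epsilon_n/2$. For $n\ge2$ we have $c_{n+1}\ge c_n+n+3$, so $f^*\le\epsilon_n/2$ on $[0,2^{-n}]$. There the machine answers 0. Any other grid point lies in a cell $I_{n',\pi}$ with $n'\le n$. Adding unused variables and identity instructions turns $\pi$ into a program of length $S_n$ on $n$ variables with the same acceptance probability. Proposition 3 then computes $f^*$ exactly at this point. By Proposition 2,

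$$W_\lambda(f^*,\epsilon_n)\le2^{(\rho_\lambda+o(1))n}\qquad(\lambda\ge2),$$

with constant width. The case $\lambda=2$ gives the upper bounds in (ii). The upper bound in (iii) follows from $W_\infty\le W_\lambda$ and $\rho_\lambda\to\frac12$.

For the lower bounds, note that $f^*$ equals $8\epsilon_n\cdot\#\pi$ at the midpoint of $I_{n,\pi}$. Suppose a network approximates $f^*$ within $\epsilon_n$. Evaluating it at this midpoint within $\epsilon_n$ determines $\#\pi$. An evaluation algorithm of time $\tau$ therefore gives $C(n)=\widetilde{\mathcal O}(\tau)$, after the advice is wired into the circuit. We may assume $wbL\le2^{2n}$, so all hidden factors are $2^{o(n)}$.

For (i), Proposition 5(i) and (2) give $C(n)\le W^{1/\rho_\lambda}2^{o(n)}$.

For (ii), Proposition 5 with $\nu=1$ gives

$$C(n)2^{-o(n)}\le\min(w^3bL,\ w^2bL^2)\le b\,(w^3L)^{2/3}(w^2L^2)^{1/3}\le(bw^2L)^{4/3}.$$

If $w=2^{o(n)}$, the first term of the minimum gives $bw^2L\ge2^{(1-o(1))n}$.

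For (iii), each layer with weights in $[-1,1]$ is $w$-Lipschitz in the maximum norm, and all activations are at most $(w+1)^L$. Fixed-point weights and activations with $\mathcal O(L\log(w+1)+t)$ digits are therefore sufficient. This gives $C(n)\le w^2L^22^{o(n)}\le W^22^{o(n)}$. ∎

The networks constructed for (i) need $\mathcal O(W)$ bits of memory. This includes the codebook, which is specified by one integer $T$ of $\mathcal O(n)$ bits. Since $\rho_\lambda$ is strictly decreasing and $\rho_3<\frac34$, the number of values that minimizes the memory for $f^*$ tends to infinity with $n$. Every constant bit-width misses the optimum by a fixed power of the network size.

## 7 Discussion

**Comparison with the Worst-case Bounds:** The polylogarithmic overhead of Ding et al. (2019) compares worst cases at logarithmic depth, so Theorem 3 does not contradict it. Under H, the theorem shows that this conclusion fails for individual functions at unrestricted depth, even between consecutive values of $\lambda$. It also shows that their geometric choice of exponents in (1) is optimal: for $\lambda\ge3$, no other powers of two give a better exponent for $f^*$.

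**The Bound on the Overhead:** Theorem 2 limits what $\lambda$ values can save for any target. By Theorem 3(i) and (ii), under H its exponent cannot be lowered as a bound on constant-width binary networks. Moreover, three nonlinear values can need polynomially less memory than linear quantization at any bit-width. This answers the two questions of Section 1. The saving relies on great depth and exact activations. It concerns representation power, and does not give a faster counting algorithm on ordinary hardware.

**The Role of the Hypothesis:** Evaluating a network over a $\lambda$-codebook from its description is a polynomial-time problem. Suppose it had circuits of size $W^{1+o(1)}$. A Turing machine can evaluate a circuit in quasi-linear time (Pippenger, 1977), so Proposition 2 would collapse the hierarchy. An unconditional separation would therefore prove a superlinear circuit lower bound for a problem in P, which is a long-standing open problem.

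**Future Work:** Three cases remain open. For wide binary networks we locate the exponent of $f^*$ only between $\frac34$ and 1. Proposition 5 does not cover codebooks of arbitrary real numbers. Finally, our lower bounds charge for absent connections, and sparse networks that are both very wide and very deep may behave differently.

## References

- A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC, 2016.
- D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 1989.
- M. C. Bell, S. Schleimer. The word problem for the mapping class group in quasi-linear time. arXiv:2511.02459, 2025.
- Y. Ding, J. Liu, J. Xiong, Y. Shi. On the universal approximability and complexity bounds of quantized ReLU neural networks. ICLR, 2019.
- A. Gonon, N. Brisebarre, R. Gribonval, E. Riccietti. Approximation speed of quantized vs. unquantized ReLU neural networks and beyond. arXiv:2205.11874, 2022.
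- C. S. Güntürk, W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181, 2021.
- J. Hartmanis, J. Simon. On the power of multiplication in random access machines. SWAT, 1974.
- R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.
- R. M. Karp, M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.*, 1987.
- A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning. arXiv:2606.26705, 2026.
- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- T. Mao, J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.
- D. Miyashita, E. H. Lee, B. Murmann. Convolutional neural networks using logarithmic data representation. arXiv:1603.01025, 2016.
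- N. Nisan. The communication complexity of threshold gates. *Combinatorics, Paul Erdős is Eighty*, 1993.
- W. Ou, P. Schenkel, H. Bölcskei. Three quantization regimes for ReLU networks. arXiv:2405.01952, 2024.
- N. Pippenger. Fast simulation of combinational logic networks by machines without random-access storage. Allerton Conference, 1977.
- N. Pippenger, M. J. Fischer. Relations among complexity measures. *J. ACM*, 1979.
- A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1971.
- H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.
- G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth separation in approximating benign functions with neural networks. COLT, 2021.
- G. Vardi, G. Yehudai, O. Shamir. Width is less important than depth in ReLU neural networks. COLT, 2022.
- R. Williams. Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. CCC, 2016.
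- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.

## A Proofs

### A.1 The proof of Proposition 1

Represent the control state by a one-hot vector, and each tape by two binary stacks. Following Siegelmann and Sontag (1995), a stack $s_1s_2\cdots$ is stored as $u=\sum_i(2s_i+1)4^{-i}$. Then $\operatorname{sat}(4u)$ tells whether the stack is nonempty, and $\operatorname{sat}(4u-2)$ is its top bit. Pushing $c$ gives $(u+2c+1)/4$, and popping gives $\operatorname{sat}(4u-2s_1-1)$.

For $v\in[0,1]$ and $c\in\{0,1\}$ we have $cv=\sigma(v+c-1)$. This identity lets the control read a register only in a state that branches on it, so all control signals are Boolean in a legal run. It also computes conjunctions, and it selects the next value of each stack or register among finitely many candidates. One machine step is thus a layer that forms all products $\theta u$, followed by a fixed layered ReLU network with dyadic rational weights. The advice is pushed beforehand by $\mathcal O(\tau)$ layers, and a halted machine idles.

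It remains to replace the dyadic weights by $\pm\frac12$. The first layer passes the inputs with weight $\frac12$ and creates a constant unit with bias $\frac12$. This unit is carried along and absorbs all later biases. In a layer that forms the products $\theta u$, the other values pass with weight $\frac12$. These factors of $\frac12$ are compensated in the next layer.

Each remaining layer has the form $\sigma(2^{-h}Av)$, with $v\ge0$, a fixed integer matrix $A$, and a fixed $h\ge2$. Use $h-1$ layers of weight $\frac12$ to produce enough copies of $2^{1-h}v$. Then connect unit $i$ to $|A_{ij}|$ copies of coordinate $j$, with weight $\frac12\operatorname{sgn}A_{ij}$. The same works for a linear output layer. Width and depth grow by constant factors. ∎

### A.2 The proof of Proposition 3

For $\lambda=2$, or for bounded $n$, enumerate all inputs. Otherwise let $\nu=\lambda-1\ge2$ and $\kappa=\lfloor n/(2\nu-1)\rfloor\ge1$. Split the first $\nu\kappa$ variables into groups $h=0,\dots,\nu-1$ of size $\kappa$. Call the other variables *outer*. There are at most $(\nu-1)\kappa+2\nu$ of them.

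**The polynomial.** Fix a prime $2^n<q<2^{n+1}$. For $1\le j\le\kappa$ and $c\in\{0,1\}$, interpolation modulo $q$ gives a polynomial $\psi_{j,c}$ of degree less than $2^\kappa$, with coefficients in $\{0,\dots,q-1\}$, such that

$$\psi_{j,c}(u)\equiv\mathbf 1[\text{the $j$-th bit of $u$ is $c$}]\pmod q,\qquad 0\le u<2^\kappa .$$

Fix an assignment of the outer variables. If instruction $s$ reads an outer variable, it selects a matrix as usual. If it reads the $j$-th variable of group $h$, replace it by

$$\psi_{j,0}(X_h)B_{s,0}+\psi_{j,1}(X_h)B_{s,1}.$$

Multiply these $S$ matrices over the integers, without reducing modulo $q$, and take the $(1,1)$ entry. Let $Q=\sum_eQ_eX^e$ be the sum of these entries over all outer assignments. Then

$$\#\pi\equiv\sum_{u\in\{0,\dots,2^\kappa-1\}^\nu}Q(u)\equiv\sum_eQ_e\prod_{h}p_{e_h}\pmod q,\qquad p_i=\sum_{u<2^\kappa}u^i\bmod q .\tag{3}$$

Since $\#\pi<q$, this determines $\#\pi$.

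The polynomial $Q$ has nonnegative coefficients and degree less than $\Delta=S2^\kappa$ in each variable. At $X=(1,\dots,1)$, the column sums of each factor are at most $2^{\kappa+1}q$. Hence the coefficient sum of $Q$ is at most $2^n(2^{\kappa+1}q)^S\le2^{g-2}$, where $g=6nS$.

**Computing it in a register.** Put $T=g\Delta$, and represent a polynomial $P$ by the number

$$[P]=2^{-g}\,P\big(2^{-g},\,2^{-T},\,2^{-T^2},\dots,2^{-T^{\nu-1}}\big).$$

Multiplication by $X_0$ takes $g$ halvings. Multiplication by any other $X_h$ takes one step, because $2^{-T^h}\in\Lambda_T$. Multiplication by an integer below $q$ takes $\mathcal O(n)$ doublings and additions. By Horner's rule, a register can therefore be multiplied by $\psi_{j,c}(X_h)$ in $\mathcal O(2^\kappa g)$ steps. The coefficients are read from the advice.

For each outer assignment, the machine applies the $S$ matrices to the first unit vector, held in five registers. It adds the first coordinate of the result to an accumulator. Every intermediate polynomial has nonnegative coefficients with sum at most $2^{g-2}$, so no saturation occurs. The accumulator contains $[Q]$ after

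$$2^{(\nu-1)\kappa+2\nu}\cdot2^\kappa S^{\mathcal O(1)}=2^{\nu\kappa}S^{\mathcal O(1)}$$

steps.

**Reading the coefficients.** We have

$$[Q]=\sum_eQ_e\,2^{-g(\iota(e)+1)},\qquad \iota(e)=e_0+\Delta e_1+\Delta Te_2+\dots+\Delta T^{\nu-2}e_{\nu-1}.$$

The map $\iota$ is injective on the exponents of $Q$, and its values are below $\Delta T^{\nu-1}$. So the coefficients are the digits of $[Q]$ in base $2^g$, and these digits sum to at most $2^{g-2}$.

At every stage, the register holds $2^{-g}(c+\xi)$, where $c$ is the next digit and $0\le\xi\le\frac14$. Comparisons with thresholds $2^{-g}(c'-\frac12)$, for integers $c'$, have margin at least $2^{-g-2}$. Binary search therefore finds $c$ legally in $\mathcal O(g^2)$ steps. Subtracting $2^{-g}c$ and doubling $g$ times leaves $\xi$, which has the same form.

As the digits appear, the machine accumulates (3) on its tapes. The values $p_0,\dots,p_{T-1}$ are advice. They are copied onto $\nu$ tapes whose heads follow the mixed-radix counter $e$. Reading takes $\Delta T^{\nu-1}S^{\mathcal O(1)}=2^{\nu\kappa}S^{\mathcal O(1)}$ steps. Finally, $\nu\kappa\le\rho_\lambda n$. ∎

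### A.3 The proof of Proposition 5

The proof has six steps. Steps 2–4 describe an algorithm that uses long integers. Step 5 replaces them by short residues, and Step 6 bounds the time.

**Step 1: Reduction to blocks.** Absorb the biases into a constant unit, write the output as $\sigma(z)-\sigma(-z)$, and pad all layers to a common width, still denoted by $w$. Multiply every layer by $2^b$, which multiplies the output by $2^{bL}$. The network becomes

$$x_{\ell+1}=\sigma\big(A_{\ell+1}(\theta)\,x_\ell\big).$$

The entries of $A_\ell$ are integer polynomials of degree at most one, and the absolute coefficients in each row sum to at most $w2^b$.

Let $m$ be as in Proposition 4. Choose an integer $r_0=\mathcal O(b+\log w)$ such that $w2^b\le2^{r_0}$ and

$$32\,m(2r+1)^\nu\le2^r\qquad\text{for all }r\ge r_0.\tag{4}$$

A product of $i$ layer matrices has rows of size $ir_0$. Each layer is $2^{r_0}$-Lipschitz in the maximum norm, and $\|x_\ell\|_\infty\le2^{r_0\ell}$. Put

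$$N=2r_0L+t+\lceil\log(3L)\rceil=\widetilde{\mathcal O}(bL).$$

Replacing every exponent $k_i>N$ by $N$ changes each final coordinate by at most $L2^{2r_0L-N}$. So assume $k_i\le N$. Further errors of $2\cdot2^{-N}$ per layer keep the error of the rescaled output below $2^{-t}$, and keep all states below $2^N$. Fixed-point arithmetic with $\mathcal O(N)$ digits now proves (ii).

For (i), process the layers in blocks of $s=2^J$, where $J\ge1$; the last block may be shorter. A block starts from a known vector $x\in2^{-N}\mathbb Z^w$. In each layer we replace $\sigma$ by a *mask*. This is a diagonal 0/1 matrix that keeps every pre-activation above $2^{-N}$ and deletes every pre-activation below $-2^{-N}$. Inside a block, states are defined exactly by the masked matrices, but they are not computed. Only the last state is computed, within $2^{-N}$. We will show that a block takes time

$$\widetilde{\mathcal O}\big(w^3(bs)^\nu+w^2N\big).\tag{5}$$

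This implies (i). Indeed, let $u=(bL/w)^{1/\nu}/b\le L$, so that the bound in (i) is $\widetilde{\mathcal O}(w^2bL^2/u)$. If $u<2$, it follows from (ii). Otherwise let $s$ be the largest power of two not exceeding $u$. There are $\mathcal O(L/u)$ blocks, and each costs $\widetilde{\mathcal O}(w^2bL)$.

**Step 2: Checkpoints.** Suppose $\ell<s$ layers of the block have been processed. For $0\le j\le J$, the *checkpoint* $x^{(j)}$ is the state after $2^j\lfloor\ell/2^j\rfloor$ layers. It stays fixed for a *lifetime* of $2^j$ layers. Thus $x^{(0)}$ is the current state, and $x^{(J)}=x$.

Put $r_j=2^jr_0$. We store polynomial matrices $P_j$, $0\le j<J$, with

$$x^{(j)}=P_j(\theta)\,x^{(j+1)}.$$

Each $P_j$ is the identity or a product of $2^j$ masked layers. They are updated like the digits of a binary counter. When the carry stops at digit $j$, the new $P_j$ is the latest masked layer times $P_0\cdots P_{j-1}$, and the lower matrices are reset to the identity. At the end of the block, the same product gives the matrix of the whole block.

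A *query* asks for the sign of $z=a(\theta)\cdot x^{(0)}$, where $a$ is a row of the next layer. For every $j$ we have $z=a^{(j)}(\theta)\cdot x^{(j)}$, where $a^{(j)}=aP_0\cdots P_{j-1}$ is a row of size $r_j$.

**Step 3: Charts.** A *sketch* of a real number $v$ at position $D\in\mathbb Z$ is an integer $y$ that approximates $2^{-D}v$. Its error is $|y-2^{-D}v|$. A *chart* of a vector, with centre $D$ and radius $R$, is an array indexed by the $\alpha\in\mathbb Z^\nu$ with $\|\alpha\|_\infty\le R$. Its entry at $\alpha$ holds sketches of all coordinates at position $D+\langle\alpha,\mathbf k\rangle$. Different indices may give the same position.

Charts can be multiplied by rows. Write the coefficients of a row of size $r$ in binary. Each of its entries then takes the form $\sum_{\|\beta\|_\infty\le r}c_\beta2^{\langle\beta,\mathbf k\rangle}$ at $\theta$, with $c_\beta\in\{0,\pm1\}$. A sketch of $v$ at position $D-e$ is a sketch of $2^ev$ at position $D$. Hence a sum of $w$ convolutions $\sum_\beta c_\beta y_{\alpha-\beta}$ turns a chart of radius $R$ into a chart of the product, with the same centre and radius $R-r$. For $r\le r_J$, the error grows by a factor of at most $K=w(2r_J+1)^\nu$.

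Each level $j<J$ stores several charts of $x^{(j)}$, all of radius $7r_j$. Level $J$ knows $x$, so it can produce a chart with any centre and error at most 1.

Charts are *passed down* as follows. Take a chart at level $j\ge1$ and an index with $\|\alpha\|_\infty\le3r_j$. The subarray of radius $4r_j=8r_{j-1}$ around $\alpha$ is a chart centred at the position of $\alpha$. Multiplying it by $P_{j-1}$ gives a chart of $x^{(j-1)}$ of radius $7r_{j-1}$.

Every sketch used below arises from level $J$ through at most $J+1$ multiplications. So all errors are at most $E$, the least power of two with $E\ge K^{J+1}$. Note that $\log E=\widetilde{\mathcal O}(1)$.

When a new lifetime begins at level $j$, its charts are discarded. It then receives from level $j+1$ a *floor chart*, centred at $D_0=-N-\log(16E)$.

**Step 4: Answering a query.** First use the floor chart at level 0 to compute a sketch $y$ of $z$ at $D_0$. If $|y|\le8E$, then $|z|<2^{-N}$ and either mask entry is allowed, so the query is finished. Otherwise $|z|>2^{-N-2}$.

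In that case, try the levels $j=0,1,\dots,J-1$ in turn. At level $j$, multiply every stored chart other than the floor chart by $a^{(j)}$. Look for an index with $\|\alpha\|_\infty\le3r_j$ whose sketch satisfies $2E\le|y|\le8E$. If one is found, at position $D$, then $z$ has the sign of $y$, and

$$E\le2^{-D}|z|\le9E.\tag{6}$$

If all these levels fail, compute $z$ within $2^{-N-6}$ from $a^{(J)}$ and $x$. This also gives its sign and a position $D$ satisfying (6). In both cases, pass a chart centred at $D$ down from the successful level, and store one at every level that failed.

We claim that *a level fails fewer than $m$ times in one lifetime*. Otherwise, let $z_1,\dots,z_m$ be the values of $m$ failed queries at level $j$, in order. Let $D_1,\dots,D_m$ be the centres of the charts they created. All these values come from rows of size $r_j$ applied to the same vector $x^{(j)}$. By Proposition 4 and the symmetry of $\Gamma$, there are $i<l$ such that $\log|z_l|-\log|z_i|$ is within $\log m+2$ of $\Gamma(2r_j)$.

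Choose an integer $D'$ with $3E\le2^{-D'}|z_l|\le7E$. By (6) for $z_i$, the integer $D'-D_i$ is within $\log m+5$ of $\Gamma(2r_j)$. By (4), $\log m+5\le r_j$, and so $D'\in D_i+\Gamma(3r_j)$. Query $l$ therefore inspected position $D'$ in the chart centred at $D_i$. Its sketch there satisfied $2E\le|y|\le8E$, so it did not fail. This contradiction proves the claim.

Consequently, each level holds at most $m$ charts. In one lifetime, level 0 receives $w$ queries, and every higher level, including level $J$, receives fewer than $2m=\mathcal O(w)$.

**Step 5: Fingerprints.** The algorithm only adds and subtracts sketches, tests whether $|y|\le8E$, and reads $y$ when it is that small. We therefore keep all sketches modulo a prime $p>16E+1$, and apply the test to the residue of least absolute value.

Consider the runs of the integer algorithm on all $(2^t+1)^d$ grid points. They do not depend on $p$. The modular runs coincide with them unless $p$ divides a number $y-c$, where $y$ is a tested sketch with $|y|>8E$, and $|c|\le8E$. These numbers are nonzero. Since $k_i\le N$, their bit lengths are polynomial in $w$ and $N$, and so is the number of tests in a run.

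At most $(2^t+1)^dE\,(wN)^{\mathcal O(1)}$ primes are thus excluded. By Chebyshev's estimate for the number of primes, some admissible $p$ has $\widetilde{\mathcal O}(1)$ bits. It is part of the advice, and it works for every grid point.

**Step 6: Running time.** At level $j<J$, each polynomial, and each coordinate of a chart, occupies $\widetilde{\mathcal O}(r_j^\nu)$ bits. A product or convolution of two such objects takes time $\widetilde{\mathcal O}(r_j^\nu)$. Searching all charts, passing a row up, and passing a chart down each need $\mathcal O(w^2)$ of these operations. Updating the matrices needs $\mathcal O(w^3)$ of them per lifetime.

By Step 4, a lifetime therefore costs $\widetilde{\mathcal O}(w^3r_j^\nu)$. Level $j$ has $s/2^j$ lifetimes in a block, so the levels below $J$ cost $\widetilde{\mathcal O}(w^3(bs)^\nu)$ in total.

At level $J$, a polynomial is evaluated at $\theta$ to $\mathcal O(N)$ digits by discarding its negligible binary digits, sorting the others by position, and adding them in one pass. One coordinate of a chart is produced by sorting the requested positions and scanning the digits of $x_i$, while maintaining the current prefix modulo $p$. Positions below the last digit need only an additional power of two modulo $p$. Each of these tasks takes time $\widetilde{\mathcal O}(N+r_J^\nu)$.

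The $\mathcal O(w)$ queries, the floor charts and the final update of the state require $\mathcal O(w^2)$ such tasks, and $\mathcal O(w^2)$ multiplications of $\mathcal O(N)$-digit numbers. This costs $\widetilde{\mathcal O}(w^2N+w^2(bs)^\nu)$.

No random access is needed. Store the levels consecutively, each in a region of fixed length. The algorithm moves only between adjacent levels. A query, or a product of a row with a matrix, scans the relevant regions a constant number of times, with the row kept on a separate tape. These scans fit within the costs above. This proves (5), and with it the proposition. ∎
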